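\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\op}{\mathcal{L}(H)}
\newcommand{\hs}{\mathcal{S}(H)}
\newcommand{\est}{\widetilde{\rho}_{k_n}}

\begin{document}

\begin{frontmatter}

\title{A note on trace-norm consistency of ARH(1) estimators without eigenvector perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short, self-contained proof is given of the theorem of Ruiz-Medina and \'Alvarez-Li\'ebana on the strong consistency, in the trace norm, of the componentwise estimator of an ARH(1) autocorrelation operator. It uses no eigenvector perturbation bound and no exponential inequality. As a result, fourth moments replace boundedness, repeated eigenvalues are allowed, and the truncation parameter may grow faster.
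\end{abstract}

\begin{keyword}
Autoregressive Hilbertian processes \sep martingale differences \sep spectral truncation \sep strong consistency \sep trace norm

\medskip
\noindent\textit{2020 Mathematics Subject Classification} Primary 62M10; 62R10. Secondary 60F15; 47B10
\end{keyword}

\end{frontmatter}

\section{Introduction.}
\label{sec:intro}

The autoregressive Hilbertian process of order one, or ARH(1) process, is the basic linear model for temporally dependent functional data. Its theory is developed in the monograph of Bosq \cite{Bosq00}. There, the autocorrelation operator $\rho$ is estimated componentwise, on the leading eigenvectors of the empirical autocovariance operator, and the estimator is shown to be strongly consistent in the uniform norm. Weak convergence is studied in Mas \cite{Mas07}. Ruiz-Medina and \'Alvarez-Li\'ebana \cite[Theorem 2]{RA} obtained strong consistency in the trace norm. Their proof compares each empirical eigenvector with its population counterpart, by means of a perturbation bound involving the spectral gaps. It also relies on almost sure rates for two empirical covariance operators, taken from \cite{Bosq00}, where the faster rates are derived from exponential inequalities for bounded processes.

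Spectral gaps have been avoided in related problems. H\"ormann and Kidzi\'nski \cite{HK} prove that the principal component predictor is consistent in probability, with no condition on the spacing of the eigenvalues. Caponera and Panaretos \cite{CP} replace truncation by Tikhonov regularization, and obtain rates in Schatten norms under a source condition on $\rho$. Mas and Roche \cite{MR} derive minimax prediction rates for a ridge estimator. In numerical analysis, it is well known that low-rank approximation is stable without any gap (see Achlioptas and McSherry \cite{AM}; Drineas and Ipsen \cite{DI}).

The present note gives a simpler proof of \cite[Theorem 2]{RA}, under weaker hypotheses. Let $C_X$ be the autocovariance operator, $\Cn$ and $\Dn$ the empirical autocovariance and cross-covariance operators, and $P_n$ the empirical principal projection. The estimation error depends on $\Dn$ only through the residual $\Dn-\rho\Cn$, which is a martingale average up to a boundary term. The approximation error is small because $(I-P_n)\Cn$ is small by construction, so that $(I-P_n)C_X$ is small too. No empirical eigenvector needs to be located. The required almost sure rate is proved here as well, so no limit theorem from \cite{Bosq00} or \cite{RA} is invoked.

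The individual devices are known. The autoregression satisfied by $X_i\otimes X_i$ is due to Bosq \cite[Lemma 4.1]{Bosq00}. The resulting martingale decomposition is used by Mas and Menneteau \cite{MM}, and by Menneteau \cite{Men}, who proves a law of the iterated logarithm for $\Cn$. Working with the residual is customary in regression (see, e.g., \cite{Mas07}). Inequalities (\ref{eq:proj}) and (\ref{eq:svd}) below are the low-rank bound of \cite{AM,DI}, and the density argument following (\ref{eq:proj}) is classical (see Gr\"umm \cite{Gr}). What is offered here is their combination into a short proof.

Section \ref{sec:prelim} fixes the notation and states the only probabilistic estimate needed. Section \ref{sec:trace} states the main theorem, and shows that it contains that of \cite{RA}. Section \ref{sec:diag} treats the diagonal estimator of \cite{RA}. All proofs are collected in Section \ref{sec:proofs}.

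\section{Preliminaries.}
\label{sec:prelim}

Throughout, $H$ is a real separable Hilbert space, and $(x\otimes y)(f)=\langle x,f\rangle_H\,y$. The uniform, Hilbert--Schmidt and trace norms are written $\|\cdot\|_{\op}$, $\|\cdot\|_{\hs}$ and $\|\cdot\|_1$. We use the following textbook facts.

\begin{itemize}
\item \emph{Operator norms.} One has $\|A\|_{\op}\le\|A\|_{\hs}$, $\|AB\|_1\le\|A\|_{\hs}\|B\|_{\hs}$, and $\|x\otimes y\|_1=\|x\otimes y\|_{\hs}=\|x\|_H\|y\|_H$. Composition with a bounded operator $B$, on either side, multiplies each norm by at most $\|B\|_{\op}$. Finite-rank operators are dense in the trace class.
\item \emph{Weyl's inequality.} The decreasingly ordered singular values of compact operators satisfy $|s_j(A)-s_j(B)|\le\|A-B\|_{\op}$.
\item \emph{Doob's inequality.} A square-integrable martingale $\{S_n\}$ in a separable Hilbert space satisfies $\E\max_{n\le N}\|S_n\|^2\le4\,\E\|S_N\|^2$. This is the scalar inequality, applied to the submartingale $\|S_n\|$.
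\end{itemize}

Let $\{\varepsilon_i,\ i\in\mathbb{Z}\}$ be a strong white noise in $H$, that is, an i.i.d.\ centered square-integrable sequence. Let $\rho\in\op$, with $\|\rho^{k_0}\|_{\op}<1$ for some $k_0\ge1$. The ARH(1) process is the stationary solution $X_i=\sum_{m\ge0}\rho^m(\varepsilon_{i-m})$ of
\begin{equation}
X_i=\rho(X_{i-1})+\varepsilon_i,\quad i\in\mathbb{Z}.\label{eq:arh}
\end{equation}
For $n\ge2$, put
\[
C_X=\E[X_0\otimes X_0],\quad
\Cn=\frac1n\sum_{i=0}^{n-1}X_i\otimes X_i,\quad
\Dn=\frac1{n-1}\sum_{i=1}^{n-1}X_{i-1}\otimes X_i .
\]
Denote by $C_1\ge C_2\ge\cdots$ and $C_{n,1}\ge C_{n,2}\ge\cdots$ the eigenvalues of $C_X$ and $\Cn$, and by $\phi_j$ and $\phi_{n,j}$ corresponding orthonormal eigenvectors. In case of ties, any choice will do. As in \cite{RA}, where $\rho=D_XC_X^{-1}$ with $D_X=\E[X_0\otimes X_1]$, we take $C_X$ to be injective. Thus every $C_j$ is positive, and $\{\phi_j,\ j\ge1\}$ is a basis of $H$. Remark \ref{rem:ker} covers the case of a nontrivial kernel.

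\medskip
\noindent\textbf{Assumption B1.} $\E\|X_0\|_H^4<\infty$.

\begin{lemma}
\label{lem:rate}
Under \textbf{Assumption B1}, for every $\beta>1/2$, almost surely (a.s.),
\[
\|\Cn-C_X\|_{\hs}+\|\Dn-\rho\Cn\|_{\hs}=o\left(\frac{(\ln n)^\beta}{\sqrt n}\right),\quad n\to\infty .
\]
\end{lemma}

\section{Strong consistency in the trace norm}
\label{sec:trace}

Let $k_n\to\infty$ be a sequence of integers with $k_n<n$. When $C_{n,k_n}>0$, define
\begin{equation}
P_n=\sum_{j=1}^{k_n}\phi_{n,j}\otimes\phi_{n,j},\quad
G_n=\sum_{j=1}^{k_n}\frac{\phi_{n,j}\otimes\phi_{n,j}}{C_{n,j}},\quad
\est=P_n\Dn G_n .\label{eq:est}
\end{equation}
This is the componentwise estimator of \cite{Bosq00,RA}. In the notation of \cite{RA}, the operator $P_n\rho P_n$ is $\widetilde\pi^{k_n}\rho[\widetilde\pi^{k_n}]^\star$.

\medskip
\noindent\textbf{Assumption B2.} For some $\beta>1/2$,
\[
\sigma_n:=\Bigg(\sum_{j=1}^{k_n}C_j^{-2}\Bigg)^{1/2}=\mathcal{O}\left(\frac{\sqrt n}{(\ln n)^\beta}\right),\quad n\to\infty .
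\]

\begin{theorem}
\label{th:main}
Under \textbf{Assumptions B1--B2}, with probability one, $C_{n,k_n}>0$ for all large $n$, and, as $n\to\infty$:

\noindent\textbf{(i)} $\|\est-P_n\rho P_n\|_1\to0$.

\noindent\textbf{(ii)} If $\rho$ is a trace operator, then $\|\est-\rho\|_1\to0$.
\end{theorem}

In \cite[Theorem 2]{RA}, assertions \textbf{(i)} and \textbf{(ii)} are stated under the condition
\begin{equation}
\sqrt{k_n}\,\Lambda_{k_n}=o\left(\frac{n^{1/4}}{(\ln n)^\beta}\right),\quad
\Lambda_{k}=\max_{1\le j\le k}(C_j-C_{j+1})^{-1},\quad\beta>1/2.\label{eq:old}
\end{equation}
It is also assumed there that $C_{n,k_n}>0$ a.s., that \textbf{Assumption B1} holds for \textbf{(i)}, and that $\|X_0\|_H$ is bounded for \textbf{(ii)}. Boundedness implies \textbf{Assumption B1}. Condition (\ref{eq:old}) implies \textbf{Assumption B2}, because
\[
\sigma_n\le\sqrt{k_n}\,C_{k_n}^{-1}\le\sqrt{k_n}\,\Lambda_{k_n}.
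\]
Theorem \ref{th:main} therefore contains that result.

The inclusion is strict. Part \textbf{(ii)} now covers Gaussian processes and repeated eigenvalues. Moreover, if $C_j=j^{-a}$ with $a>1$, and $k_n=\lfloor n^\gamma\rfloor$, then (\ref{eq:old}) requires $\gamma<1/(4a+6)$, whereas \textbf{Assumption B2} holds for $\gamma<1/(2a+1)$.

If $\|X_0\|_H\le M$ a.s., then \textbf{(ii)} also gives the strong consistency of the plug-in predictor \cite[Corollary 1]{RA}, since $\|(\est-\rho)(X_{n-1})\|_H\le M\|\est-\rho\|_1$.

\begin{remark}
\label{rem:ker}
Suppose that all the $C_j$ are positive, as (\ref{eq:old}) forces, but that $\ker C_X\ne\{0\}$. Let $\Pi$ be the orthogonal projection onto $H_0=(\ker C_X)^\perp$. Every $X_i$ lies in $H_0$ a.s. Also, $\rho(H_0)\subseteq H_0$, since $\rho C_X(f)=\E[\langle X_0,f\rangle_HX_1]\in H_0$ and the range of $C_X$ is dense in $H_0$. Theorem \ref{th:main}, applied in $H_0$, then gives \textbf{(i)} unchanged, and \textbf{(ii)} with limit $\rho\Pi$. Hence, for a trace operator $\rho$, the conclusion of \textbf{(ii)} holds exactly when $\rho$ vanishes on $\ker C_X$. Nothing is lost by the injectivity convention.
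\end{remark}

\section{The diagonal componentwise estimator}
\label{sec:diag}

A second estimator is formed in \cite{RA} by truncating a singular value decomposition. Its analysis needs no singular vector perturbation either.

\begin{proposition}
\label{prop:diag}
Let $\rho$ be compact, and let $T_n$ be compact random operators with $\|T_n-\rho\|_{\op}\to0$ a.s. Let $\widehat\rho_{k_n}$ be the sum of the $k_n$ leading terms in the singular value decomposition of $T_n$. Then $\|\widehat\rho_{k_n}-\rho\|_{\op}\to0$ a.s.
\end{proposition}

Theorem 3 in \cite{RA} is the case $T_n=\Dn\Cn^{-1}$. Its hypotheses include $\|T_n-\rho\|_{\op}=\mathcal{O}(M_n)$ a.s.\ and $k_n\Lambda^\rho_{k_n}M_n\to0$, where $\Lambda^\rho_{k_n}\ge s_1(\rho)^{-2}$. These force $M_n\to0$, so Proposition \ref{prop:diag} applies. We make no claim that $\Dn\Cn^{-1}$ satisfies those hypotheses. In the setting of Theorem \ref{th:main}\textbf{(ii)}, one can always take $T_n=\est$ instead.

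\section{Proofs of the results}
\label{sec:proofs}

\subsection*{Proof of Lemma \ref{lem:rate}}

Write $b_n=\sqrt n\,(\ln n)^\beta$, $\mathcal{F}_i=\sigma(\varepsilon_l,\ l\le i)$ and $Y_i=X_i\otimes X_i-C_X$. Define $R$ on $\hs$ by $R(A)=\rho A\rho^\star$. The norm of $R^m$ is at most $\|\rho^m\|_{\op}^2$, which is summable in $m$. Hence $I-R$ has a bounded inverse.

Since $\varepsilon_i$ is centered and independent of $\mathcal{F}_{i-1}$, equation (\ref{eq:arh}) gives
\[
\E[X_i\otimes X_i\mid\mathcal{F}_{i-1}]=R(X_{i-1}\otimes X_{i-1})+\E[\varepsilon_0\otimes\varepsilon_0].
\]
Subtracting expectations, we get $\E[Y_i\mid\mathcal{F}_{i-1}]=R(Y_{i-1})$. Therefore
\[
U_i=Y_i-R(Y_{i-1})\quad\mbox{and}\quad V_i=X_{i-1}\otimes\varepsilon_i
\]
are stationary martingale differences in $\hs$. They are square-integrable by \textbf{Assumption B1}. Summing them yields
\begin{align}
n\,(I-R)(\Cn-C_X)&=\sum_{i=1}^{n}U_i+Y_0-Y_n,\label{eq:U}\\
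(n-1)(\Dn-\rho\Cn)&=\sum_{i=1}^{n-1}V_i+\rho\,(\Cn-C_X-Y_{n-1}),\label{eq:V}
\end{align}
where (\ref{eq:V}) uses $V_i=X_{i-1}\otimes X_i-\rho\,(X_{i-1}\otimes X_{i-1})$.

Let $S_n$ be either $\sum_{i=1}^nU_i$ or $\sum_{i=1}^nV_i$. By orthogonality, $\E\|S_n\|_{\hs}^2=cn$ for a constant $c$. Since $2\beta>1$, Doob's inequality and stationarity give, respectively,
\[
\E\sum_{m\ge1}\ \max_{2^m\le n\le2^{m+1}}\frac{\|S_n\|_{\hs}^2}{b_n^2}\le\sum_{m\ge1}\frac{8c}{(m\ln2)^{2\beta}}<\infty,
\qquad
\E\sum_{n\ge2}\frac{\|Y_n\|_{\hs}^2}{b_n^2}<\infty .
\]
The terms of both random series thus tend to zero a.s., that is, $S_n$ and $Y_n$ are $o(b_n)$ in $\hs$. Now (\ref{eq:U}) gives $\|\Cn-C_X\|_{\hs}=o(b_n/n)$ a.s., and then (\ref{eq:V}) gives $\|\Dn-\rho\Cn\|_{\hs}=o(b_n/n)$ a.s. \qed

\subsection*{Proof of Theorem \ref{th:main}}

Fix an outcome for which the conclusion of Lemma \ref{lem:rate} holds, with $\beta$ as in \textbf{Assumption B2}. Put $\delta_n=\|\Cn-C_X\|_{\op}$. Then
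\[
\delta_n\to0,\qquad\sigma_n\delta_n\to0,\qquad\sigma_n\|\Dn-\rho\Cn\|_{\hs}\to0 .
\]

\noindent\textbf{(i)} For large $n$, we have $\delta_n\le1/(2\sigma_n)\le C_{k_n}/2$. Weyl's inequality then gives $C_{n,j}\ge C_j/2>0$ for all $j\le k_n$, so that $\|G_n\|_{\hs}\le2\sigma_n$. Since $\Cn G_n=P_n$,
\[
\|\est-P_n\rho P_n\|_1=\|P_n(\Dn-\rho\Cn)G_n\|_1\le2\sigma_n\|\Dn-\rho\Cn\|_{\hs}\to0 .
\]

\noindent\textbf{(ii)} By \textbf{(i)}, it remains to show that $\|P_n\rho P_n-\rho\|_1\to0$. By the definition of $P_n$, we have $\|(I-P_n)\Cn\|_{\op}=C_{n,k_n+1}$. Hence, for each fixed $j$, Weyl's inequality gives
\begin{equation}
C_j\|\phi_j-P_n\phi_j\|_H=\|(I-P_n)C_X\phi_j\|_H\le C_{n,k_n+1}+\delta_n\le C_{k_n+1}+2\delta_n .\label{eq:proj}
\end{equation}
The right-hand side tends to zero, so $P_n\phi_j\to\phi_j$. Consequently, for all $j$ and $l$,
\[
P_n(\phi_j\otimes\phi_l)P_n=P_n\phi_j\otimes P_n\phi_l\to\phi_j\otimes\phi_l
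\]
in the trace norm. For every finite linear combination $A$ of the $\phi_j\otimes\phi_l$, it follows that
\[
\limsup_{n\to\infty}\|P_n\rho P_n-\rho\|_1\le2\|\rho-A\|_1+\lim_{n\to\infty}\|P_nAP_n-A\|_1=2\|\rho-A\|_1 .
\]
Since $\{\phi_j\}$ is a basis, such operators $A$ approximate every finite-rank operator, and hence every trace operator, in the trace norm. The upper limit is therefore zero. \qed

\subsection*{Proof of Proposition \ref{prop:diag}}

We have $\|\widehat\rho_{k_n}-T_n\|_{\op}=s_{k_n+1}(T_n)$. By Weyl's inequality and the compactness of $\rho$,
\begin{equation}
\|\widehat\rho_{k_n}-\rho\|_{\op}\le s_{k_n+1}(\rho)+2\|T_n-\rho\|_{\op}\to0\quad\mbox{a.s.}\label{eq:svd}
\end{equation}
\qed

\end{document}
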